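# Political districting to guarantee whole counties: two, three, or four plans on trivalent maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many whole counties can be promised from geography alone, before the populations or the number of districts are known? We answer this question for trivalent maps, where at most three regions (counting the outside) meet at a point. We assume a positive population tolerance and sufficiently small census blocks, and we do not require compactness. Call a county *eligible* if it is no more populous than an ideal district and its removal does not disconnect the state.

We prove that there are always four contiguous, population-balanced plans such that every eligible county is whole in at least one. Three plans suffice if any two counties share at most one stretch of border. Two suffice if, in addition, the county-level graph is 4-connected. Hence a single plan keeps a quarter, a third, or a half of the eligible counties whole, respectively. These fractions are the best that hold for every tolerance, and the four-plan statement is equivalent to the Four Color Theorem.

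**Keywords:** Political districting, whole counties, contiguity, connected dominating sets, Four Color Theorem

## 1 Introduction

Many states instruct their mapmakers to avoid dividing counties, and courts must then judge whether an enacted plan divides more than it needs to. Shahmizad and Buchanan [1] formalized this as the *max-whole districting problem* and solved 139 of their 140 US instances. In all 48 of their state house instances, the optimum is within four of the number of counties that fit inside a district.

Other maps behave very differently. Suppose that $n$ equally populous counties lie in a row and must be divided into $n-1$ districts under a tight tolerance. Every county fits inside a district, yet at most two can stay whole (Proposition 8). We ask which maps are safe from such behavior, and how many whole counties they guarantee.

A map is *trivalent* if at most three regions, counting the outside of the state, meet at any point. A trivalent map is *simple* if any two counties share at most one stretch of border. A county is *eligible* if its population is at most the ideal district population and it is not an articulation vertex of the county-level graph.

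**Theorem 1** *Consider a trivalent map with any populations, any number of districts, and any positive tolerance on each side of the ideal population. If the census blocks are sufficiently small, then there are $r$ contiguous, population-balanced plans such that every eligible county is whole in at least one of them, where*

- *(a) $r=4$ in general;*
- *(b) $r=3$ if the map is simple;*
- *(c) $r=2$ if the map is simple and its county-level graph is 4-connected.*

In particular, some plan keeps at least a $1/r$ fraction of the eligible counties whole, and the same holds when counties carry nonnegative priority weights. A lottery over the $r$ plans keeps each eligible county whole with probability at least $1/r$.

There are two obstacles. Whole counties can wall off part of the state, and they can be too populous to share districts. Coloring the map deals with the first obstacle but not the second. For example, take two long rows of counties, where each northern county holds 0.6 of a district and the southern counties are empty. The northern row walls off nothing, yet only 60% of it can be whole. Our main task is to show that the plan for a light color class can always preserve enough of a heavy class that the remainder fits in one further plan.

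**Our contributions.** Besides Theorem 1, we prove the following in the same model.

- The fractions $1/4$, $1/3$, and $1/2$ are the best that hold for every tolerance. Part (a) both uses and implies the Four Color Theorem.
- On an arbitrary map, two plans always cover the counties of at most ideal population if and only if the county-level graph has two disjoint connected dominating sets.
- On some maps from part (c), the Benders model of [1] needs exponentially many cuts to improve the trivial upper bound by a constant factor. With a small tolerance, that bound is nearly twice the optimum.

**Outline.** Section 2 gives the model and related work. Section 3 states a general covering theorem, which Sections 4 to 6 prove. Section 7 derives Theorem 1. Section 8 examines the strength of the bounds, and Section 9 concludes.

## 2 Background

### 2.1 Terminology and Notation

A *map* is a simple polygon $\Omega$ tiled by a set $C$ of $n\ge3$ simple polygons, the *counties*. All polygons are closed. The *regions* are the counties together with the outside $o$, which is the closure of the complement of $\Omega$.

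The county-level graph $G$ is the simple graph that joins two counties when they share a border of positive length. We draw it in the plane with a vertex inside each county. Each edge stays within its two counties and crosses their border once, away from corners. For a connected set $K\subseteq C$, let $F_K$ be the interior of the union of its counties. This is a connected open set.

Population $p$ is given by a nonnegative integrable density. We scale it so that $p(C)=k$, the number of districts, making the ideal population 1. The allowed district populations form an interval $[L,U]$ with $L<1<U$. A *tolerance of $\varepsilon$* means $[L,U]=[1-\varepsilon,1+\varepsilon]$. A county $c$ is *small* if $p_c\le1$. The set of eligible counties is denoted by $E$.

The counties are subdivided into finitely many simple polygons called *blocks*, which are adjacent when they share a border of positive length. A *plan* partitions the blocks into $k$ connected districts with populations in $[L,U]$. The largest number of whole counties in a plan is $\omega^*$.

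A set $W\subseteq C$ is *feasible* if there is a $\delta>0$ such that every subdivision into blocks of diameter less than $\delta$ admits a plan keeping all of $W$ whole. The value of $\delta$ may depend on the instance. Subsets of feasible sets are feasible. Theorem 1 says that $E$ is a union of $r$ feasible sets.

### 2.2 Literature Review

The closest work is [1], which gives upper bounds on $\omega^*$ and finds matching plans computationally, one instance at a time. The related problem of minimizing the total number of county splits is studied in [2, 3]. Carter et al. [2] build districts by passing leftover population along a spanning tree, and Section 5 starts from this idea.

Without contiguity, one can line up the counties and cut them into $k$ equal parts, splitting at most $k-1$ of them [4]; see [5] for recent work. The same method works along a Hamiltonian path of $G$ and gives $\omega^*\ge n-k+1$. This says nothing when $k>n$, as happens in 42 of the 48 state house instances of [1]. To our knowledge, no constant-fraction guarantee valid for all $k$ was known.

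Our question is also related to spanning trees with many leaves. Every planar triangulation on $n$ vertices has a spanning tree with at least $11n/21$ leaves [6], and Bradshaw et al. [7] study how much of a prescribed vertex set can be made leaves. These results involve no populations. Proposition 8 shows that maximizing leaves is a special case of max-whole districting.

## 3 Overall Approach

A nonempty set of vertices is a *connected dominating set* if it induces a connected subgraph and every other vertex has a neighbor in it.

**Definition 1** (leaf set, forest class) A set $A\subseteq C$ is a *leaf set* if $C\setminus A$ is a connected dominating set. It is a *forest class* if

1. any two regions of $A\cup\{o\}$ are disjoint or meet in a single arc of positive length, and
2. the graph on $A\cup\{o\}$ joining the regions that meet is a forest.

Both properties pass to subsets.

**Lemma 1** *Let $A$ be a forest class. The components of $G[A]$ form pairwise disjoint closed disks, each meeting $o$ in at most one arc, and $A$ is a leaf set.*

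*Proof* Each component is built by repeatedly gluing on a disk along one boundary arc, so it is a disk. The forest condition gives the rest of the first claim. Removing such disks from the interior of $\Omega$ leaves a nonempty connected open set, so $G-A$ is connected.

No three regions of $A\cup\{o\}$ share a point. A county of $A$ therefore meets the others in pairwise disjoint closed arcs, which cannot cover its boundary. So it has a neighbor outside $A$. □

The following theorem does not assume trivalence.

**Theorem 2** (covering theorem) *For every map and all $p$, $k$, and $L<1<U$:*

1. *If $G$ has two disjoint connected dominating sets, then the small counties form a union of two feasible sets.*
2. *If $A_1,\dots,A_r$ are disjoint forest classes and $r\ge2$, then the small counties in $A_1\cup\dots\cup A_r$ form a union of $r$ feasible sets.*

The proof has three steps.

1. A leaf set of small counties is feasible if it holds at most half of the population (Section 4). This handles every class except the heaviest, $A$.
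2. For another class $B$, we construct a plan that keeps the small counties of $B$ whole. Its split counties lie in subtrees of limited population (Section 5).
3. We use these subtrees to pack the small counties of $A$ that were split into the districts of a second plan (Section 6).

**Generic populations.** When proving Theorem 2, we may assume that

$$p_c>0\text{ for all }c,\qquad p(Y)\notin\mathbb Z\ \text{ whenever }\emptyset\ne Y\subsetneq C. \tag{1}$$

Indeed, if every $p_c$ equals 1, then each county can be its own district. Otherwise, consider the positive vectors with sum $k$ whose entries at the small counties are below 1. They form a nonempty, relatively open convex set with $(p_c)$ in its closure. So an arbitrarily small $L^1$ change of the density achieves (1) without changing which counties are small. A plan for the new density and a slightly narrower interval is also a plan for the original instance.

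## 4 From Sketches to Plans

A county-level sketch says how much of each county goes to each district. It may be impossible to draw, because districts cannot cross. We therefore record the connections as well.

### 4.1 Wires and Necklaces

Fix a connected set $K\subseteq C$. A *port* on a county $y\notin K$ is an interior point of a straight segment shared by $y$ and a county of $K$. A *wire* is a polygonal arc between two ports that otherwise lies in $F_K$.

Let $Y$ be a set of counties outside $K$.

- A *string* on $Y$ is a linear order of $Y$ with pairwise disjoint wires joining consecutive counties.
- A *necklace* on $Y$ is defined likewise for a cyclic order.
- A *spine* for $Y$ is a polygonal tree with one leaf at a port on each county of $Y$, and otherwise lying in $F_K$.

No wires are needed when $|Y|\le1$. A spine exists whenever every county of $Y$ is adjacent to $K$.

**Lemma 2** (threading) *Every neighborhood of a spine for $Y$ contains the wires of a necklace on $Y$. For distinct $y,y'\in Y$, it also contains the wires of a string on $Y$ with ends $y$ and $y'$.*

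*Proof* Thicken the spine to a thin closed disk that meets each county of $Y$ in a short segment and otherwise lies in $F_K$. Any noncrossing family of chords between these segments can be drawn as disjoint wires. Joining consecutive segments gives a necklace.

If the cyclic order is $y,a_1,\dots,a_s,y',b_1,\dots,b_t$, use the order $y,a_1,\dots,a_s,b_t,\dots,b_1,y'$ for the string. At most one of its chords joins nonconsecutive segments, so no two cross. □

The next lemma is the usual next-fit argument from bin packing, applied on a circle.

**Lemma 3** (cutting) *Let $d\ge1$ be an integer. A cyclic sequence of numbers in $[0,1]$ with sum at most $(d+1)/2$ can be cut into at most $d$ runs, each with sum at most 1.*

*Proof* Use the least possible number $g$ of runs. If $g\ge2$, any two consecutive runs sum to more than 1. The total then exceeds $g/2$, so $g\le d$. □

### 4.2 Wired Sketches

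A *wiring* in $K$ is a nonempty finite union of polygonal arcs that lie in $F_K$, except that their ends may be ports. We regard each string as a wiring by adding a short stub from one of its counties into $F_K$. The stub can be chosen to avoid all other wires.

**Definition 2** (wired sketch) A *wired sketch* for $W\subseteq C$ partitions $C\setminus W$ into connected sets $K$ and places finitely many pairwise disjoint wirings in each. Every wiring has a nonnegative *load*. Every wiring and every county of $W$ is assigned to one of $k$ districts, so that:

1. the loads in each $K$ sum to $p(K)$;
2. the county populations and loads of each district sum to 1;
3. the counties and wiring components of each district are connected to one another through ports and county adjacencies.

**Proposition 3** *If $W$ has a wired sketch, then $W$ is feasible.*

*Proof* Let $\eta>0$. Consider a set $K$ with wirings $\Gamma_1,\dots,\Gamma_m$ and loads $\alpha_1,\dots,\alpha_m$. Choose finitely many disjoint closed squares in $F_K$, each with population below $\eta/2$, that cover all but $\eta/2$ of its population. Line them up and divide them among the indices so that index $j$ receives population at least $\alpha_j-\eta$.

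For each square given to $j$, choose a tiny square in $F_K$ that meets $\Gamma_j$ and no other wiring. Make these tiny squares pairwise disjoint. Since $F_K$ is connected, some homeomorphism $\phi$ with compact support in $F_K$ carries each tiny square onto its partner. (Shrink the squares, slide them along paths one at a time, and expand them; see [8, Chapter 3].)

Let $Z_j$ be the union of $\phi(\Gamma_j)$ and the squares given to $j$. These compact sets are pairwise disjoint. Each square of $Z_j$ meets $\phi(\Gamma_j)$, and the ports have not moved.

Take $\delta$ smaller than all distances between these sets, for every $K$. Give each block of $K$ that meets $Z_j$ to the district of $\Gamma_j$, and assign the counties of $W$ whole. The blocks of $K$ containing any one point of $F_K$, or any one port, are connected. At a port, one of them is adjacent to the county on the other side. So the blocks of $K$ meeting a component of $Z_j$ are connected, and condition 3 makes each district connected. Attach the remaining blocks one at a time to adjacent districts.

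If there are $w$ wirings in all, every district has population at least $1-w\eta$, and hence at most $1+(k-1)w\eta$. For small $\eta$, both values lie in $[L,U]$. □

**Corollary 1** *Let $X$ be a leaf set of small counties. Suppose that $X$ can be divided into at most $k$ strings, each of population at most 1, with disjoint wires in $F_{C\setminus X}$. Then $X$ is feasible. In particular, $X$ is feasible if $|X|\le k$ or $p(X)\le(k+1)/2$.*

*Proof* Give each string its own district and a load that brings its population to 1. Give each remaining district a short isolated segment with load 1. The loads sum to $k-p(X)$, so this is a wired sketch. If $|X|\le k$, use one-county strings. If $p(X)\le(k+1)/2$, apply Lemmas 2 and 3. □

## 5 The First Plan

Assume (1), and fix a spanning tree $T$ of $G$. For an edge $xy$ of $T$, let $\rho(x,y)$ be the fractional part of the population on $x$'s side of that edge. Then

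$$0<\rho(x,y)<1,\qquad \rho(x,y)+\rho(y,x)=1. \tag{2}$$

For a subtree $K$, let $N(K)$ be its set of outside neighbors in $T$. For $x\in N(K)$, write $\rho(x,K)=\rho(x,y)$, where $y$ is the neighbor of $x$ in $K$. Define the *quota*

$$d(K):=p(K)+\sum_{x\in N(K)}\rho(x,K)-1,$$

and write $d(c)$ for $d(\{c\})$. The number $d(K)+1$ is positive and differs from $k$ by an integer, so $d(K)$ is a nonnegative integer. By (2),

$$d(K)=\sum_{c\in K}d(c),\qquad \sum_{c\in C}d(c)=k-1. \tag{3}$$

Let $S_0=\{c\in C\mid d(c)\ge1\}$. A small leaf of $T$ has quota zero, so it lies outside $S_0$. If $u\in N(K)\setminus S_0$ has neighbor $h\in K$, then $p_u+\rho(h,u)\le1$. Hence

$$p_u\le\rho(u,K). \tag{4}$$

**Definition 3** (rich, poor) A subtree $K$ is *rich* if

$$p(K)+\max_{x\in N(K)}\rho(x,K)\ \ge\ \frac{d(K)+1}{2},$$

where an empty maximum is zero. Otherwise, it is *poor*.

The same threshold serves both plans. A rich subtree has enough population to complete the districts around it. A poor subtree has so little that its counties can be packed whole in the second plan.

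**Proposition 4** *Let $S\supseteq S_0$. If every component of $T[S]$ meets $S_0$ and is rich, then $C\setminus S$ is feasible.*

*Proof* Consider a component $K$, and let $d=d(K)\ge1$. Give each $x\in N(K)$ the weight $\rho(x,K)$. If $N(K)\neq\emptyset$, let a heaviest member form a string by itself. By richness, the other members weigh at most $(d+1)/2$ in total. Lemmas 2 and 3 divide them into at most $d$ strings of weight at most 1, with wires in $F_K$.

Add isolated segments of weight zero until there are exactly $d+1$ wirings. Give each wiring a load of 1 minus its weight. By the definition of $d(K)$, the loads sum to $p(K)$.

Now form a graph $H$ whose nodes are all these wirings and the counties outside $S$. Keep the edges of $T$ between counties outside $S$. For each component $K$, join each $x\in N(K)$ to the wiring of its string in $K$. Then $H$ is a forest, since it arises from $T$ by contracting subtrees and splitting the contracted vertices.

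At each node of $H$, the population or load plus the incoming values of $\rho$ equals 1. For a county, this holds because its quota is zero. Sum these equations over a component of $H$ with $t$ nodes. By (2), its $t-1$ edges contribute $t-1$, so its populations and loads sum to 1. Thus $H$ has $k$ components, and they are the districts of a wired sketch. □

*Example 1* If $T$ is a path, every subtree with positive quota is rich, because it has at most two neighbors. Taking $S=S_0$ recovers the bound $\omega^*\ge n-k+1$. ■

**Proposition 5** *Let $B$ be a set of small leaves of $T$ with $p(B)\le k/2$. There is a set $S\subseteq C\setminus B$ such that $C\setminus S$ is feasible and $S$ can be partitioned into subtrees, called pieces. Each piece is either a single county of $S_0$ or has the form $P=K\cup\{u\}$, where*

- *(i) $d(P)\ge1$ and $p(P)<(d(P)+1)/2$;*
- *(ii) $K$ is a subtree with $N(K)\cap S=\{u\}$.*

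*Proof* Root $T$ at a vertex that is not a leaf, and start with $S=S_0$. To *record* a pair $(K,u)$ means to note the pair and add $u$ to $S$.

1. Visit the counties, taking children before parents. When visiting $u\notin S$, check whether some poor component $K$ of $T[S]$ contains a child of $u$. If so, record $(K,u)$ for one such $K$.
2. While the root lies in a poor component $K$ of $T[S]$, choose $u\in N(K)\setminus B$ and record $(K,u)$.

No county of $B$ ever enters $S$. The choice in Step 2 is possible, for otherwise $K=C\setminus B$. In that case $d(K)=k-1$ and $p(K)\ge k/2$, so $K$ would be rich.

Every component meets $S_0$ at all times. At termination, a component containing the root is rich. Any other component lies just below a county $u\notin S$. It has not changed since $u$ was visited, so it is also rich. Proposition 4 shows that $C\setminus S$ is feasible.

If $(K',u')$ is recorded after $(K,u)$, then $K\cup\{u\}$ is either contained in $K'$ or disjoint from $K'\cup\{u'\}$. So the maximal recorded sets $P=K\cup\{u\}$ are disjoint, and they cover $S\setminus S_0$. Take them as pieces, and let the other counties of $S$ be singleton pieces. Since $K$ was poor and $d(u)=0$, inequality (4) gives

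$$p(P)\le p(K)+\rho(u,K)<\frac{d(K)+1}{2}=\frac{d(P)+1}{2}.$$

This proves (i).

For (ii), suppose that some $x\in N(K)\setminus\{u\}$ ends up in $S$. It was added by a later record $(K',x)$, and $K'$ is disjoint from $K$ by maximality. Then $(K,u)$ was recorded in Step 1, since otherwise both $K$ and $K'$ would contain the root. Thus $u$ lies above $K$, the county $x$ is a child of a county of $K$, and $K'$ lies below $x$. It follows that $(K',x)$ was recorded in Step 1 when $x$ was visited. But $x$ was visited before $u$, a contradiction. □

## 6 The Second Plan

Let $S$ and its pieces be as in Proposition 5.

**Lemma 4** *Let $X\subseteq S$ be a leaf set of small counties. Suppose that the sets $X\cap P$, over all pieces $P$, have necklaces with pairwise disjoint wires in $F_{C\setminus X}$. Then $X$ is feasible.*

*Proof* By (i) and Lemma 3, the necklace on $X\cap P$ can be cut into at most $d(P)$ strings of population at most 1. The same holds for a singleton piece, whose quota is at least 1. By (3), there are at most $k-1$ strings in all. Apply Corollary 1. □

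It remains to choose $T$ so that the necklaces need not cross.

### 6.1 Two Connected Dominating Sets

**Proposition 6** *Part 1 of Theorem 2 holds.*

*Proof* Enlarge the two sets to a partition $(A,B)$ of $C$. Both remain connected and dominating. Name them so that $p(B)\le k/2$. Form $T$ from a spanning tree of $G[A]$ by attaching each county of $B$ as a leaf. Apply Proposition 5 to the small counties of $B$, and let $X$ be the set of small counties in $A\cap S$. Every small county outside $X$ belongs to the feasible set $C\setminus S$. It suffices to show that the leaf set $X$ is feasible.

Take a spine for $X$ in $F_B$ and thicken it to a disk $\Delta$, as in Lemma 2. This orders $X$ cyclically. Suppose that $x,y,x',y'$ appear in this order, with $x,x'$ in a piece $P$ and $y,y'$ in another piece $P'$.

The sets $P\cap A$ and $P'\cap A$ are connected, because the counties of $B$ are leaves of $T$. So the ports on $x$ and $x'$ are joined through $F_{P\cap A}$, and those on $y$ and $y'$ are joined through $F_{P'\cap A}$. These are disjoint curves outside $\Delta$ whose ends alternate on its boundary, contradicting the Jordan curve theorem.

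Therefore the chords joining cyclically consecutive members of each $X\cap P$ do not cross. Draw them inside $\Delta$ and apply Lemma 4. □

### 6.2 Forest Classes

**Proposition 7** *Part 2 of Theorem 2 holds.*

*Proof* Remove from each class the counties that are not small. Let $A$ be a most populous class. Every other class has population at most $k/2$, so it is feasible by Lemma 1 and Corollary 1. Let $B$ be one of them.

The graph $G-B$ is connected and contains the forest $G[A]$. Extend this forest to a spanning tree of $G-B$, and attach the counties of $B$ as leaves to obtain $T$. Apply Proposition 5 and put $X=A\cap S$. The feasible set $C\setminus S$ contains $B$ and $A\setminus X$. So it suffices to verify the hypothesis of Lemma 4. Write $F=F_{C\setminus X}$.

*Separating the pieces.* Singleton pieces need no wires. Fix a piece $P=K\cup\{u\}$, and let $h\in K$ be the neighbor of $u$ in $T$. Let $Y_P$ be the union of the drawing of the subtree $P$ and the counties of $X\cap K$.

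Any two counties of $X$ that meet are adjacent in $T$. By (ii), the only possible contact between $X\cap K$ and $X\setminus K$ is therefore between $h$ and $u$. Also, the drawing of $P$ lies in $F_P$. Hence the compact sets $Y_P$ are pairwise disjoint. It is enough to find a necklace on $X\cap P$ with wires in an arbitrarily small neighborhood of $Y_P$.

*Going around whole counties.* By Lemma 1, each component $Q$ of $G[X\cap K]$ forms a disk that meets $o$ in at most one arc. It meets another county of $X$ only if $h\in Q$ and $u\in X$, and then only in the arc $h\cap u$. Delete these arcs from the boundary of the disk, and call the remaining components its *shores*.

There is one shore unless both arcs are present. In that case the arcs are disjoint and there are two shores, each running from an end of $h\cap u$ to the state line. At most one $Q$ has two shores, since it must contain $h$.

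Let $\Gamma$ consist of the part of the drawing of $P$ that lies in $F$, together with a copy of each shore pushed slightly into $F$. Each copy meets every drawn edge that leaves its disk through that shore. Replacing a disk by a connected curve that meets all its outgoing edges preserves connectedness, and $u$ is a leaf of $P$. Thus $\Gamma$ is connected unless some $Q$ has two shores. In that event, it is either connected or has two components, one containing each of these two copies.

*Reaching the counties.* Every county of $X\cap K$ has a port on a shore, so a short spur joins it to $\Gamma$. If $u\in X$ and $h\notin X$, then the drawn edge $hu$ leads from $\Gamma$ to a port on $u$.

Suppose that $h,u\in X$. Neither end of $h\cap u$ lies on a third region of $X\cup\{o\}$. Near each end, $F$ is a single sector bounded by $h$ and $u$. So a shore copy that ends there can be joined by spurs to both $h$ and $u$.

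*Closing the necklace.* If $\Gamma$ is connected, we obtain a spine for $X\cap P$, and Lemma 2 gives the necklace. Otherwise, both components reach $h$ and $u$. Assign every other county of $X\cap P$ to a component that reaches it. This gives two disjoint spines, each serving $h$, $u$, and its assigned counties. Lemma 2 gives a string from $h$ to $u$ along each spine. Together, the two strings form a necklace on $X\cap P$. □

This completes the proof of Theorem 2.

## 7 Coloring the Map

We need two facts about plane graphs. Both follow classical lines, and we include proofs for completeness. The first refines the partition of a planar graph into three induced forests [9], using an outer-face induction in the manner of Thomassen [10].

**Lemma 5** *The vertices of a simple plane graph can be given three colors so that each monochromatic component is a tree with at most one vertex on the outer face.*

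*Proof* Let $O$ be the set of outer vertices. It induces an outerplanar graph, so some $v\in O$ has at most two neighbors in $O$. Delete $v$ and color the rest by induction. Then give $v$ a color absent from its neighbors in $O$.

In the smaller graph, all of $O\setminus\{v\}$ and all neighbors of $v$ lie on the outer face. So the neighbors sharing the color of $v$ lie in distinct monochromatic trees, none of which contains a vertex of $O$. Adding $v$ joins them into one tree whose only vertex in $O$ is $v$. □

The second uses the following consequence of Tutte's theorem [11]. In a 2-connected planar graph, every edge lies on a cycle $Z$ such that each component left after deleting $V(Z)$ has at most three neighbors on $Z$.

**Lemma 6** *A simple 4-connected plane graph whose bounded faces are triangles has two disjoint connected dominating sets.*

*Proof* Take such a cycle $Z$ in the dual graph, passing through the outer face $f$. It divides the vertices into two nonempty connected sets $A$ and $B$. We show that every vertex has a neighbor on the other side.

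Suppose that $c\in A$ does not. Then $Z$ crosses no edge at $c$, so it visits no bounded face at $c$. These faces lie in one component $M$ of the dual graph minus $V(Z)$. Let $Y$ be the set of vertices on faces of $M$. No edge of these faces is crossed by $Z$, so $Y\subseteq A$.

Call an edge an *exit* if it separates a face of $M$ from a bounded face outside $M$. The latter face is a triangle on $Z$, so it has only one uncrossed edge. Hence there are at most three exits, and at most two if $M$ is adjacent to $f$.

Let $R$ be the set of ends of exits. A vertex of $Y\setminus R$ has all its bounded faces in $M$, and therefore all its neighbors in $Y$. Since $c\in Y\setminus R$, the set $R$ separates $c$ from $B$. Thus $|R|\ge4$.

If $M$ is not adjacent to $f$, every vertex meets an even number of exits, forcing $|R|\le3$. So there are exactly two exits, and they are disjoint. An interior vertex always meets an even number of exits, so each exit is a chord of the outer cycle. The ends of a chord form a 2-vertex cut, a contradiction. □

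*Proof of Theorem 1* In a trivalent map, two regions that meet do so in a union of arcs of positive length. A county that meets $o$ in two separate arcs is an articulation vertex. So each eligible county meets $o$ in at most one arc.

For (a), properly color $G$ with four colors [12, 13]. Counties of the same color are disjoint, so the eligible counties of each color form a forest class.

For (b), adjacent counties meet in a single arc, and counties that meet $o$ lie on the outer face of $G$. Lemma 5 thus partitions $E$ into three forest classes. In both cases, apply part 2 of Theorem 2.

For (c), the bounded faces of $G$ correspond to points where three counties meet, so they are triangles. Apply Lemma 6 and part 1 of Theorem 2. □

*Remark 1* Theorem 2 also applies when up to four regions meet at a point. The graph joining counties that touch is then 1-planar, and hence 6-colorable [14]. So six feasible sets cover the small counties that either avoid the state line or meet it in a single arc of positive length.

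## 8 Strength of the Bounds

The impossibility claims in this section hold for every choice of blocks.

### 8.1 Equal Populations

**Proposition 8** *On any map, let $k=n-1$, give every county population $1-1/n$, and let the tolerance satisfy $0<\varepsilon\le1/n^2$. Every leaf set is feasible, and no other set can be kept whole.*

*Proof* A leaf set has at most $k$ counties, so Corollary 1 applies. Conversely, suppose that a plan keeps $W$ whole. No district holds two whole counties, so $W\ne C$.

Let $K$ be a component of $G-W$, with $t$ counties and $s$ neighbors. Since $\varepsilon<1/n$, at most $t-1$ districts lie inside $K$. Any other district that uses a block of $K$ contains one of the $s$ neighbors, and so takes at most $1/n+\varepsilon$ from $K$. Therefore

$$t-\frac tn\le(t-1)(1+\varepsilon)+s\left(\frac1n+\varepsilon\right).$$

This gives $1-(t+s)/n\le(t+s-1)\varepsilon<1/n$, so $t+s=n$. Hence $K=C\setminus W$ is a connected dominating set. □

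With sufficiently small blocks, $\omega^*$ here equals the maximum number of leaves in a spanning tree of $G$. For instance, if the counties are pie slices, then $G$ is a cycle. Every county is eligible, but at most two can be whole. So Theorem 1 needs some limit on how many counties meet at a point.

**Corollary 2** *On a given map, the small counties form a union of two feasible sets for all $p$, $k$, and $L<1<U$ if and only if $G$ has two disjoint connected dominating sets.*

*Proof* Sufficiency is Theorem 2. For necessity, Proposition 8 gives two leaf sets that cover $C$. Their complements are disjoint. □

### 8.2 Sharpness

Every simple 2-connected plane graph with triangular bounded faces is the county-level graph of a simple trivalent map. To obtain the map, draw the graph with straight edges and give each vertex its incident cells in the barycentric subdivision.

**Proposition 9** *For every tolerance $0<\varepsilon<1/9$, there are arbitrarily large trivalent instances with $\omega^*\le|E|/4$. Moreover, Theorem 1(a) implies the Four Color Theorem.*

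*Proof* Take the map of a planar triangulation $H$ with $m\ge4$ vertices. In each of its $3m-6$ borders between counties, insert a lens-shaped county touching only those two counties. Give the original counties population 1 and the lenses population $4/3$, so that $k=5m-8$. The eligible counties are the original ones, and no lens can be whole.

If both neighbors of a lens are whole, their districts take at most $2\varepsilon$ from it. The rest must form districts inside the lens. This is impossible, because

$$1+\varepsilon<\tfrac43-2\varepsilon\qquad\text{and}\qquad\tfrac43<2(1-\varepsilon).$$

So the whole counties of every plan are independent in $H$. Four plans covering $E$ therefore give a proper 4-coloring of $H$. If $H$ is covered by disjoint copies of $K_4$, then $\omega^*\le m/4$. □

**Proposition 10** *There are arbitrarily large simple trivalent instances, with positive tolerance depending on their size, for which $\omega^*\le|E|/3$.*

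*Proof* Let $m$ be a multiple of 3. Let $H$ be the strip of triangles on vertices $1,\dots,m$, in which distinct $i$ and $j$ are adjacent when $|i-j|\le2$. For each of its $m$ outer edges, add a new vertex adjacent to both ends, and take the resulting map.

Give the old counties population 1 and the new ones population $1+1/m$. Then $k=2m+1$, and the eligible counties are the old ones. Choose $\varepsilon<1/(m(k+2))$, so that no new county can be whole.

Deleting the ends of any edge of $H$ cuts off a component with between 1 and $m-1$ new counties. Its population is at least $1/m$ away from every integer. If both ends were whole, this population would be within $(k+2)\varepsilon$ of an integer. So the whole counties are independent in $H$, which is covered by $m/3$ triangles. □

The last example also bears on the model of [1]. That model maximizes $\sum_c w_c$ over binary vectors, subject to cuts $\sum_{c\in I}w_c\le|I|-1$ for sets $I$ that cannot be kept whole together.

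**Proposition 11** *Fix $L<1<U<2$ and $a\in(U/2,1)$. For every $m\ge4$, there is a simple trivalent instance with $G$ 4-connected, $|E|=m$, and $\omega^*\le am+5$. With sufficiently small blocks, every relaxation that uses $N\ge1$ of these cuts has value at least $m-1-\log_2N$.*

*Proof* Let $G$ consist of a cycle of length $m$ and two hubs, each adjacent to the entire cycle. Give each cycle county population $a$. Set $k=\lceil am\rceil+4$, and divide the remaining population equally between the hubs. Neither hub can be whole, and no district holds two whole cycle counties. So $\omega^*\le k\le am+5$.

By Corollary 1, every set of at most $k$ cycle counties is feasible. Thus each cut involves a hub or more than $m/2$ cycle counties. Set both hub variables to zero. Among the cuts not yet containing a zero, some cycle county appears in more than half. Set its variable to zero and repeat. After at most $1+\log_2N$ steps, every cut contains a zero, and all other variables can be set to 1. □

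Letting $U\to1$ and $a\to1/2$ shows that the fraction in Theorem 1(c) is best possible. At a tolerance of 5%, it cannot be raised above 0.525. On these instances, certifying $\omega^*\le(1-\gamma)m$ with such cuts requires at least $2^{\gamma m-1}$ of them.

## 9 Conclusion

On trivalent maps with a positive tolerance and sufficiently small blocks, geography alone guarantees that a fixed share of the eligible counties can stay whole. The share is a quarter, a third, or a half under the three hypotheses of Theorem 1, whatever the populations and the number of districts.

These guarantees concern contiguity and population balance only. The plans may use thin corridors and may split one county many times, and they do not address minority representation. It remains open what survives under a compactness requirement, whether counties with populations between the ideal and $U$ can be included, and whether six plans are ever needed when four regions may meet at a point.
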